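# EXPONENTIAL FLUCTUATION BOUNDS FOR DETERMINISTIC TYPE I QUASI-FEJÉR METHODS FOR THE SPLIT VARIATIONAL INEQUALITY PROBLEM IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Split variational inequality problem, quasi-Fejér sequence, strong convergence, fluctuations, lower bound.

**Abstract:** The viscosity algorithm of Thang and Loan gains strong convergence by giving up Fejér monotonicity. We determine the cost of restoring monotonicity up to summable errors that are uniform over the solution set. Suppose that a deterministic oracle method converges strongly, with total error at most $\varepsilon\le R$, whenever it starts within distance $R$ of a solution. In infinite dimension, and for small $\delta/R$, it must make at least $\exp(cR^2/(\varepsilon\delta))$ fluctuations of size $\delta$ on some instance. An algorithm with moving anchors matches this bound up to the constant in the exponent. Without the monotonicity requirement, $O(R^2/\delta^2)$ fluctuations suffice. If the total error need only be finite on each instance, $1/\delta$ is still the exact threshold for the logarithm of the number of fluctuations.

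## 1 INTRODUCTION

Let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty closed convex subsets of real Hilbert spaces. Let $A$ and $B$ be operators on $\mathcal H_1$ and $\mathcal H_2$, and let $F:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split variational inequality problem of Censor, Gibali and Reich [1] asks for a point of

$$\Omega:=S_{(A,C)}\cap F^{-1}\big(S_{(B,Q)}\big),\tag{SVIP}$$

where $S_{(A,C)}=\{u\in C:\langle Au,x-u\rangle\ge0\ \forall x\in C\}$ and $S_{(B,Q)}$ is defined likewise.

The algorithm of [1] converges weakly and is Fejér monotone: no step increases the distance to any solution. Thang and Loan [2] obtain strong convergence by adding a viscosity step [3] with weights $\alpha_k$. This introduces an error $O(\alpha_k)$ in the Fejér inequality, and their theorem requires $\sum\alpha_k=\infty$. We ask whether their result can be improved so as to give both strong convergence and

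$$\|x^{k+1}-u\|\le\|x^k-u\|+\varepsilon_k\quad\forall u\in\Omega,\qquad\sum_k\varepsilon_k\le\varepsilon.\tag{1.1}$$

This is quasi-Fejér monotonicity of type I in the terminology of Combettes [4]. The errors $\varepsilon_k$ may depend on the instance.

The improvement is possible, but its cost is exponential. Uniform rates of norm convergence are not available for such problems (see [5]), so we measure the cost by the number $N(\delta)$ of fluctuations of size $\delta$, as is done in ergodic theory [6]. Suppose that $d(x^0,\Omega)\le R$. With suitable parameters, the algorithm of [2] has $N(\delta)\le68R^2/\delta^2$ (Example 4.1). In contrast, in infinite dimension the optimal worst case among deterministic strongly convergent methods satisfying (1.1) is

$$\log N(\delta)\asymp\frac{R^2}{\varepsilon\delta}\qquad(\varepsilon\le R,\ \ \delta/R\text{ small}).$$

This is Theorem 3.2. Theorem 3.3 treats methods whose total error is merely finite on each instance.

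Earlier negative results concern particular algorithms. They include Hundal's example for alternating projections [7] and recent examples for their Cesàro means [8], the Douglas–Rachford algorithm [9] and FISTA [10]. The weak-to-strong principle of Bauschke and Combettes [11] gives strong convergence without asserting (1.1). Quantitative upper bounds for quasi-Fejér sequences are known under compactness assumptions [12, 13]. To our knowledge, an exponential lower bound valid for all deterministic methods satisfying (1.1) has not appeared before.

Our proofs borrow three ideas. The resisting oracle goes back to Nemirovski and Yudin [14]. A convex set lying just above a hyperplane, built from a curve of unit vectors, is used in [7, 8]. The logarithm in Lemmas 2.3 and 2.4 is the one found by Kwapień and Pełczyński for triangular truncation of matrices [15].

## 2 PRELIMINARIES

Throughout, $\mathcal H$ is a real Hilbert space, $t_+=\max\{t,0\}$, and $c_0,c_1,c_2,c_3$ are positive absolute constants. We use the identity

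$$\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2.\tag{2.1}$$

**Definition 2.1.** The *Fejér errors* of $\{x^k\}$ with respect to a nonempty set $\Omega$, and its *total error*, are

$$\varepsilon_k:=\sup_{u\in\Omega}\big(\|x^{k+1}-u\|-\|x^k-u\|\big)_+,\qquad\Delta:=\sum_{k\ge0}\varepsilon_k.$$

The sequence is quasi-Fejér of *type I* if $\Delta<\infty$. We call it *boundedly quasi-Fejér* if

$$\sum_{k\ge0}\sup_{u\in\Omega'}\big(\|x^{k+1}-u\|^2-\|x^k-u\|^2\big)_+<\infty\tag{2.2}$$

for every nonempty bounded $\Omega'\subseteq\Omega$.

Types II and III of [4] correspond to (2.2) for $\Omega'=\Omega$ and for singletons, respectively. Sequences of type I or II are boundedly quasi-Fejér.

**Definition 2.2** (see [6]). For $\delta>0$, the *number of $\delta$-fluctuations* $N(\delta)$ is the supremum of all $n$ for which there are indices $k_1<l_1\le k_2<l_2\le\dots\le k_n<l_n$ with $\|x^{k_i}-x^{l_i}\|\ge\delta$ for every $i$.

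A sequence converges strongly if and only if $N(\delta)<\infty$ for all $\delta>0$.

**Lemma 2.1** (see [16]). *If $Q\subseteq\mathcal H$ is nonempty, closed and convex, then $\langle x-P_Qx,z-P_Qx\rangle\le0$ for all $x\in\mathcal H$ and $z\in Q$.*

**Lemma 2.2** (see [17]). *For all $n\ge1$ and $t\in\mathbb R$, we have $\big|\sum_{r=1}^n r^{-1}\sin rt\big|\le2$.*

The next lemma is the source of our upper bound. Its point is that a different solution may be chosen in each summand.

**Lemma 2.3.** *Let $\rho>0$, $n\ge1$, and let $y_0,\dots,y_n$ be Fejér monotone with respect to $\Omega$. Suppose that $\|y_j-y_0\|\le\rho$ and $\|y_j-y_{j-1}\|\ge\rho/4$ for $1\le j\le n$. Then*

$$\sum_{j=1}^n\sup_{u\in\Omega}\big(\|y_{j-1}-u\|-\|y_j-u\|\big)\le\frac{80\rho n}{\log(n+1)}.$$

*Proof.* We may assume that $y_0=0$ and $\rho=1$. Take any $u_1,\dots,u_n\in\Omega$ and put

$$a_j=\|y_{j-1}-u_j\|+\|y_j-u_j\|,\qquad b_j=\|y_{j-1}-u_j\|-\|y_j-u_j\|\ge0.$$

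Then $a_j\ge1/4$ and $2\|u_j\|\le a_j+2\le9a_j$. In $\mathcal H\times\mathbb R$ define $Y_l=(y_l,\|y_l\|^2)$ and $V_j=(-2u_j,1)/a_j$, so that $\|Y_l\|^2\le2$ and $\|V_j\|\le10$. The numbers

$$\langle Y_l,V_j\rangle=\big(\|y_l-u_j\|^2-\|u_j\|^2\big)/a_j$$

are nonincreasing in $l$, and they drop by $b_j$ from $l=j-1$ to $l=j$.

Set $Y_l=Y_n$ for $n<l\le2n$, and $Y_l=0$ for $l<0$ or $l>2n$. Since $Y_0=0$, we have $\langle Y_{j-r}-Y_{j+r},V_j\rangle\ge b_j$ for $1\le j,r\le n$. Let

$$Z_j=\sum_{r=1}^n\frac{Y_{j-r}-Y_{j+r}}r.$$

This convolution has a Fourier multiplier of modulus at most $4$, by Lemma 2.2. Parseval's identity gives $\sum_j\|Z_j\|^2\le16\sum_l\|Y_l\|^2\le64n$. Hence

$$\log(n+1)\sum_{j=1}^nb_j\le\sum_{j=1}^n\langle Z_j,V_j\rangle\le8\sqrt n\cdot10\sqrt n.\qquad\square$$

The lower bound rests on the following configuration.

**Lemma 2.4.** *Let $m\ge1$ be an integer and $n=5m4^m$. There are vectors $d_0,\dots,d_n$ in a Hilbert space, and vectors $z_1,\dots,z_n$ in their span, such that*

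(i) *$1\le\|d_j\|^2\le2$;*

(ii) *$\langle d_i,d_j\rangle\le(q+2)/m$ whenever $q\ge1$ is an integer and $|i-j|\ge2^{-q}n$;*

(iii) *$\langle z_j,d_i\rangle=\langle d_{j-1},d_i\rangle$ for $0\le i\le j$;*

(iv) *$\langle z_j,d_i-d_{i-1}\rangle\ge0$ for $1\le i\le n$, and $\|z_j\|\le c_0m$.*

*Proof.* **1. A curve with $m$ scales.** Define $\Gamma(s)\in L^2(\mathbb R)$ by $\Gamma(s)(\tau)=2(s-\tau)_+e^{\tau-s}$. Direct integration gives

$$\langle\Gamma(s),\Gamma(t)\rangle=\phi(s-t),\qquad\phi(s):=(1+|s|)e^{-|s|}.$$

The function $\phi$ decreases on $[0,\infty)$, satisfies $1-\phi(s)\le s^2/2$, and has $\sum_{i\ge1}\phi(2^i)<1$. For $f$ in the Sobolev space $H^2(\mathbb R)$, integration by parts gives

$$\big\langle\tfrac12(f+2f'+f''),\Gamma(s)\big\rangle=e^{-s}\int_{-\infty}^s(e^\tau f(\tau))''(s-\tau)\,d\tau=f(s).\tag{2.3}$$

Put $y(s)=m^{-1/2}\big(\Gamma(2^ls)\big)_{l=1}^m\in L^2(\mathbb R)^m$. These are unit vectors, and

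$$\langle y(s),y(t)\rangle=\Phi(s-t),\qquad\Phi(s):=\frac1m\sum_{l=1}^m\phi(2^ls).$$

If $|s|\ge2^{-q}$, then $\Phi(s)\le(q+1)/m$.

**2. For each $t\in[0,1]$ there is a vector $\tilde z_t$ of norm $O(m)$ with**

$$\langle\tilde z_t,y(s)\rangle=\Phi\big((t-s)_+\big)\qquad(0\le s\le1).\tag{2.4}$$

Let $\psi(s)=\phi(\min\{s,0\})$. Define $f_1(s)=\phi(d(s,[0,2]))$ and $f_l(s)=\psi(s)-\psi(s/2)$ for $l\ge2$. These functions are $C^1$ and piecewise smooth, and they decay exponentially together with their derivatives. Hence they belong to $H^2(\mathbb R)$. Since $f_1=\psi$ on $(-\infty,2]$, summation by parts gives

$$m\,\Phi\big((t-s)_+\big)=\sum_{l=1}^m\psi\big(2^l(s-t)\big)=\sum_{l=1}^m(m-l+1)f_l\big(2^l(s-t)\big)\qquad(0\le s\le1).$$

By (2.3), there are $w_l\in L^2(\mathbb R)$ with $\langle w_l,\Gamma(\sigma)\rangle=f_l(\sigma-2^lt)$ for all $\sigma$. They are translates of two fixed functions, so their norms are bounded by an absolute constant $W$. The vector $\tilde z_t=m^{-1/2}\big((m-l+1)w_l\big)_{l=1}^m$ satisfies (2.4) and $\|\tilde z_t\|\le Wm$.

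**3. Discretization.** Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and put

$$\nu=\frac{2^m}n,\qquad h_j=\nu\Big(\sum_{i=0}^ne_i+\sum_{i=1}^je_i\Big),\qquad d_j=\big(y(j/n),h_j\big).$$

Since $\|h_j\|^2\le5n\nu^2=1/m$, properties (i) and (ii) hold. Let $\zeta=1-\Phi(1/n)$, so that $0\le\zeta\le\nu^2/2$, and set

$$z_j=\Big(\tilde z_{(j-1)/n},\ h_{j-1}-\frac\zeta\nu(e_j-e_0)\Big).$$

Then $\|z_j\|\le Wm+2$ and

$$\langle z_j,d_i\rangle=\langle h_{j-1},h_i\rangle+\begin{cases}\Phi\big((j-1-i)/n\big),&i\le j-1,\\ \Phi(1/n),&i\ge j.\end{cases}$$

This proves (iii). When $i$ increases by one, the first term increases by at least $\nu^2$. The second term is nondecreasing, except for one drop of size $\zeta$. This proves (iv). Finally, projecting $z_j$ onto the span of the $d_i$ preserves (iii) and (iv). $\square$

## 3 MAIN RESULTS

We keep the hypotheses of [2] on the data.

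**Assumption 3.1.**

(A1) $A$ and $B$ are $\eta$-inverse strongly monotone for some $\eta>0$. For $A$ this means $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$.

(A2) $F$ is bounded and linear.

(A3) $\Omega\ne\emptyset$.

An *instance* consists of such data and a starting point $x^0$. A *method* is a deterministic procedure that knows the spaces, $x^0$, $\eta$ and $\|F\|$. It may evaluate $A,B,F,F^*,P_C,P_Q$ at arbitrary points, making finitely many calls before each iterate that it outputs. It has no other access to the data. We impose no restriction on its memory or on the form of its iterates. A method *solves* an instance if it outputs an infinite sequence that converges strongly to a point of $\Omega$.

Fix $0<\lambda\le2\eta$, $0<\beta<1$ and $\gamma>0$ with $\gamma\|F\|^2<1$. Put $V_1=P_C(I-\lambda A)$, $V_2=P_Q(I-\lambda B)$ and

$$S:=\big(I-\gamma F^*(I-V_2)F\big)\big(\beta I+(1-\beta)V_1\big).$$

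This is the map computed in Steps 1–3 of the algorithm in [2]. Both factors are nonexpansive, since $V_1,V_2$ are nonexpansive and $I-V_2$ is $\frac12$-inverse strongly monotone. For $u\in\Omega$ and $x'=\beta x+(1-\beta)V_1x$, estimates (3.1) and (3.6) of [2] give

$$\|Sx-u\|^2\le\|x-u\|^2-\beta(1-\beta)\|x-V_1x\|^2-\gamma(1-\gamma\|F\|^2)\|Fx'-V_2Fx'\|^2.$$

It follows that $\operatorname{Fix}(S)=\Omega$. The following algorithm changes only the viscosity step of [2].

**Algorithm 1**

**Step 0.** Choose $L>0$. For $i\ge1$ put $\delta_i=2^{-i}L$, $\theta_i=2^{-2^i}$ and $y_i^0=x^0$. Set $k=0$.

**Step 1.** Compute $w^k=Sx^k$. If $w^k=x^k$, stop and let all later iterates equal $x^k$.

**Step 2.** Find the least $i=i_k$ with $\|w^k-y_i^k\|\ge\delta_i$. Call it the *level* of step $k$.

**Step 3.** Compute $x^{k+1}=\theta_iy_i^k+(1-\theta_i)w^k$.

**Step 4.** Put $y_j^{k+1}=y_j^k$ for $j<i$ and $y_j^{k+1}=x^{k+1}$ for $j\ge i$. Increase $k$ by one and return to Step 1.

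For each $k$, all but finitely many anchors $y_j^k$ equal $x^k$. Thus the level exists, and only finitely many vectors are stored.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $d(x^0,\Omega)\le R$. Then Algorithm 1 solves the instance, and*

$$\Delta\le\frac{4000R^2}L,\qquad N(\delta)\le\frac{32R^2}{\delta^2}\,16^{L/\delta}\quad(0<\delta\le L).$$

*Proof.* Steps after stopping contribute neither errors nor fluctuations, so we ignore them. Write $D_k=\|w^k-y_{i_k}^k\|$, and let $n_i$ be the number of steps of level $i$.

**1. Two invariants.** For all $k$, all $j$ and all $u\in\Omega$,

$$\|x^0-u\|\ge\|y_1^k-u\|\ge\|y_2^k-u\|\ge\dots\ge\|x^k-u\|\ge\|w^k-u\|,\tag{3.1}$$

$$\|x^k-y_j^k\|<\delta_j,\qquad\|y_l^k-y_j^k\|<\delta_j\quad(l\ge j).\tag{3.2}$$

Both hold for $k=0$. At a step of level $i$, convexity gives $\|x^{k+1}-u\|\le\|y_i^k-u\|$, which preserves (3.1). After this step, (3.2) is trivial for $j\ge i$. For $j<i$, both $w^k$ and $y_i^k$ lie in the open ball of radius $\delta_j$ about $y_j^k$, and hence so does $x^{k+1}$.

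Taking $u=P_\Omega x^0$ in (3.1), we also obtain $D_k\le2R$.

**2. An energy estimate.** We show that

$$\sum_in_i\theta_i\delta_i^2\le\sum_k\theta_{i_k}D_k^2\le2R^2.\tag{3.3}$$

Let $s(x)=\|x-P_\Omega x^0\|^2$ and $\Pi_i=\prod_{1\le j<i}(1-\theta_j)$. Then $\Pi_\infty\ge1-\sum\theta_j\ge1/2$ and $\sum_{j\ge i}\theta_j\Pi_j+\Pi_\infty=\Pi_i$. Define

$$\Psi_k=\sum_{j\ge1}\theta_j\Pi_js(y_j^k)+\Pi_\infty s(x^k).$$

A step of level $i$ leaves the terms with $j<i$ unchanged. By (3.1), the other terms have sum at least $\Pi_i\big[\theta_is(y_i^k)+(1-\theta_i)s(w^k)\big]$ before the step. Afterwards their sum is $\Pi_is(x^{k+1})$. Hence (2.1) gives $\Psi_k-\Psi_{k+1}\ge\Pi_{i+1}\theta_iD_k^2$. Since $\Psi_0\le R^2$, (3.3) follows.

**3. Fluctuations and convergence.** Given $\delta\le L$, take the least $i\ge1$ with $2\delta_i\le\delta$. Then $\delta_i>\delta/4$. By (3.2), every $\delta$-fluctuation contains a step of level at most $i$. Thus

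$$N(\delta)\le\sum_{j\le i}n_j\le\frac{2R^2}{\theta_i\delta_i^2}.\tag{3.4}$$

Since $1/\theta_i=2^{L/\delta_i}\le16^{L/\delta}$, this is the asserted bound. In particular, $\{x^k\}$ converges strongly. If the algorithm stops, the limit lies in $\Omega$. Otherwise $i_k\to\infty$ by (3.3), so $\|x^{k+1}-Sx^k\|\le2R\theta_{i_k}\to0$, and again the limit lies in $\Omega$.

**4. The total error.** At a step of level $1$ we have $\varepsilon_k\le\theta_1D_k\le\theta_1D_k^2/\delta_1$. These steps contribute at most $4R^2/L$.

At a step of level $i\ge2$, convexity of the norm gives

$$(1-\theta_i)\big(\|x^{k+1}-u\|-\|w^k-u\|\big)\le\theta_i\big(\|y_i^k-u\|-\|x^{k+1}-u\|\big).$$

Consequently,

$$\varepsilon_k\le2\theta_i\sup_{u\in\Omega}\big(\|y_i^k-u\|-\|y_i^{k+1}-u\|\big).\tag{3.5}$$

Call a maximal nonempty set of steps of level $i$, with no step of lower level between them, an *$i$-run*. At the start of a run $y_i=y_{i-1}$, and $y_{i-1}$ stays fixed during the run. The successive values of $y_i$ are Fejér monotone. By (3.2) they stay within $2\delta_i$ of the first value, and consecutive values are at least $(1-\theta_i)\delta_i\ge\delta_i/2$ apart. By Lemma 2.3 and (3.5), a run of $n$ steps contributes at most $320\,\theta_i\delta_in/\log(n+1)$.

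Put $M_i=1/\theta_{i-1}$. Then $\theta_iM_i=\theta_{i-1}$ and $\log M_i\ge L/(3\delta_i)$. Since $t/\log(1+t)$ is increasing, the contribution of the run is at most

$$320\,\theta_i\delta_i\frac{n+M_i}{\log M_i}\le\frac{960}L\,\delta_i^2\,(\theta_in+\theta_{i-1}).$$

There are at most $1+\sum_{j<i}n_j$ such runs, and there are none if $\delta_i>2R$. All levels $i\ge2$ therefore contribute at most $960/L$ times

$$\sum_in_i\theta_i\delta_i^2+\sum_{i\ge2:\,\delta_i\le2R}\theta_{i-1}\delta_i^2+\sum_jn_j\sum_{i>j}\theta_{i-1}\delta_i^2\le2R^2+\frac43R^2+\frac23R^2.$$

Hence $\Delta\le3844R^2/L$. $\square$

We turn to lower bounds. Let $\mathcal H_1=\mathcal H_2=X\times\mathbb R$, where $X$ is an infinite-dimensional Hilbert space, identified with $X\times\{0\}$. A *test instance* has

$$A=B=0,\qquad\eta=1,\qquad F=I,\qquad C=X,\qquad x^0=0,$$

and a closed convex set $Q$ that meets $C$. Thus $\Omega=C\cap Q$, and only calls to $P_Q$ carry information.

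**Proposition 3.1.** *Let $(\rho_b,K_b,q_b)$, $b=1,2,\dots$, be a finite or infinite list with $\rho_b>0$ and integers $K_b\ge4$, $q_b\ge1$. Assume that $r:=2(\sum_b\rho_b^2)^{1/2}<\infty$, and that a method solves every test instance with $d(0,\Omega)\le r$.*

*Then there exist such an instance, pairwise disjoint index sets $I_b$, and nonempty finite sets $\Omega_b\subseteq\Omega$ with the following properties for every $b$.*

(a) *Each point of $\Omega_b$ is within distance $r+c_1K_b^2q_b\rho_b$ of some iterate.*

(b) *If*

$$G_b:=\sum_{k\in I_b}\max_{u\in\Omega_b}\big(\|x^{k+1}-u\|^2-\|x^k-u\|^2\big)_+\le K_b\rho_b^2,$$

*then $N(\rho_b/8)\ge\lfloor2^{q_b}/(96K_b)\rfloor$.*

*Proof.* We construct $Q$ while the method runs, starting from $X\times[0,\infty)$. The run is divided into consecutive blocks, one for each $b$. A *fresh* vector is a unit vector of $X$ orthogonal to all earlier query points, iterates and fresh vectors, and to the points $p_b$ chosen so far in Part 2. At each moment this is a finite set of conditions, so fresh vectors exist.

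**1. Answering the calls.** All our answers will have positive last coordinate. To *impose* an inequality $\langle a,y\rangle\ge c$ on $X$, we intersect the current set $Q$ with

$$\{(y,t):t\ge\mu(c-\langle a,y\rangle)\},$$

where $\mu>0$ is so small that all earlier answers stay in $Q$. The current solution set $C\cap Q$ is then described by the inequalities imposed so far. Every normal $a$ will be a linear combination of fresh vectors already chosen.

Suppose that the $i$th call to $P_Q$, $i\ge1$, occurs in block $b$ at the point $(x,s)$. Choose a fresh vector $f_i$ and impose $\langle f_i,y\rangle\ge\sigma_i:=2^{-i}\rho_b$, requiring also that $\mu|s|<\sigma_i$. Return the projection $(y,t)$ of $(x,s)$ onto the resulting set.

We check that $t>0$. If $t=0$, then $\langle f_i,y\rangle\ge\sigma_i$, and the point $(y-f_i,\mu)$ also belongs to the set. Lemma 2.1 would give

$$0\ge\langle(x-y,s),(-f_i,\mu)\rangle=\langle f_i,y\rangle+\mu s>0,$$

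which is impossible.

The sets $Q$ decrease and retain all earlier answers. Thus every answer is the correct projection onto each later set, and onto the intersection of all these sets.

**2. Construction of a block.** We drop the subscript $b$ where convenient. The block starts just after an iterate $x^{k_0}$, together with a point $p_b$ of the current solution set such that $\|x^{k_0}-p_b\|\le\rho$. For the first block, take $k_0=0$ and $p_1=0$.

Apply Lemma 2.4 with $m=96K(q+2)$. Put $E_j=\operatorname{span}\{d_0,\dots,d_j\}$ and $\omega=\min\{\rho/(12n),\rho_{b+1}\}$, omitting $\rho_{b+1}$ if this is the last block. We gradually build a linear isometry $U=U_b:E_n\to X$. First send $d_0/\|d_0\|$ to a fresh vector, and put $v_b=-\rho Ud_0$. Then, for $j=1,\dots,n$, do the following.

- Extend $U$ to $E_j$ by sending a unit vector of $E_j\ominus E_{j-1}$, if there is one, to a fresh vector.
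- Impose the inequality
$$\langle U(d_j-d_{j-1}),\,y-v_b\rangle\ge0.\tag{3.6}$$
- Answer calls as in Part 1 until the method outputs a new iterate $x^{k_j}$ within distance $\omega$ of the current solution set.

Finally, let $p_{b+1}$ be the projection of $x^{k_n}$ onto the current solution set, and put $I_b=\{k_0,\dots,k_n-1\}$.

**3. The construction is well defined.** Consider

$$\bar u_b=p_b+\sum_{b'\ge b}\Big(v_{b'}+\sum_{\text{calls }i\text{ in block }b'}\sigma_if_i\Big),\tag{3.7}$$

where the sums range over whatever part of the construction has been carried out. The added terms are mutually orthogonal, and those of block $b'$ have total squared norm at most $3\rho_{b'}^2$. By freshness, $\bar u_b$ satisfies the inequalities imposed before block $b$, because $p_b$ does. It satisfies all the later ones with equality. So $\bar u_b$ is a solution, and

$$\|\bar u_b-x^{k_0}\|^2\le\rho_b^2+3\sum_{b'}\rho_{b'}^2\le r^2.\tag{3.8}$$

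Suppose that one of the waiting periods never ends. By Part 1, the answers are then those of the test instance given by the intersection of all the sets constructed. This instance has the solution $\bar u_1$, of norm at most $r$, so the method solves it. Its solution set is contained in every current solution set. The iterates therefore come within $\omega$ of the current solution set, a contradiction.

From now on, $Q$ is the intersection of all the sets constructed, and the sums in (3.7) are complete. The iterates seen in the construction are iterates of the method on this one instance, and $d(0,\Omega)\le r$.

Fix $b$. Put $\kappa=4K\rho$ and

$$\Omega_b=\{\bar u_b\}\cup\{\bar u_b+\kappa Uz_j:1\le j\le n\}.$$

By Lemma 2.4(iv), these points satisfy all the inequalities (3.6) of the block. The other inequalities are unaffected by adding $\kappa Uz_j$. Hence $\Omega_b\subseteq\Omega$. Since $\kappa\|z_j\|\le1152c_0K^2q\rho$, property (a) follows from (3.8).

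**4. A norm bound within the block.** Assume that $G_b\le K\rho^2$. For $k_0\le k\le k_n$, put

$$\xi^k=U^*(x^k-\bar u_b)=U^*x^k+\rho d_0,$$

where $U$ is regarded as a map into $X\times\mathbb R$. By freshness,

$$\xi^{k_0}=\rho d_0,\qquad\xi^k\in E_j\quad(k_0\le k\le k_j).\tag{3.9}$$

Let $u'$ be obtained from (3.7) by omitting the blocks $b'>b$, and put $\pi_k=\|x^k-u'\|^2$. The omitted terms are orthogonal to $x^k-u'$. Thus $\|x^k-\bar u_b\|^2-\pi_k$ is constant for $k_0\le k\le k_n$. Moreover, $\pi_{k_0}\le4\rho^2$ and $U^*(x^k-u')=\xi^k$. Since $\bar u_b\in\Omega_b$,

$$\|\xi^k\|^2\le\pi_k\le\pi_{k_0}+G_b\le2K\rho^2.\tag{3.10}$$

**5. The iterates follow the vectors $d_j$.** We show that

$$\langle\xi^{k_j},d_j\rangle\ge\rho/2\qquad(0\le j\le n).\tag{3.11}$$

For $k_{j-1}\le k\le k_j$, (3.9) and Lemma 2.4(iii) give $\langle\xi^k,z_j\rangle=\langle\xi^k,d_{j-1}\rangle$. On this range, the squared distance from $x^k$ to the point $\bar u_b+\kappa Uz_j\in\Omega_b$ therefore differs by a constant from

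$$\pi_k-2\kappa\langle\xi^k,d_{j-1}\rangle.$$

The increase of this quantity from $k_{j-1}$ to $k_j$ is at most the corresponding part of $G_b$. Also, $x^{k_j}$ is within $\omega$ of the half-space (3.6), so

$$\langle\xi^{k_j},d_j-d_{j-1}\rangle\ge-\omega\|d_j-d_{j-1}\|\ge-3\omega.$$

Adding these estimates for the stages $1,\dots,j$, we obtain

$$\pi_{k_j}-2\kappa\langle\xi^{k_j},d_j\rangle\le\pi_{k_0}-2\kappa\rho\|d_0\|^2+G_b+6\kappa n\omega.$$

Since $\pi_{k_j}\ge0$, it follows that

$$\langle\xi^{k_j},d_j\rangle\ge\rho-\frac{2K\rho^2}{2\kappa}-3n\omega\ge\frac\rho2.$$

**6. Counting fluctuations.** Let $M=96K$. The number $2^q$ divides $n$, because $q\le m$. From the indices $j=i2^{-q}n$, $1\le i\le2^q$, form $\lfloor2^q/M\rfloor$ consecutive groups of size $M$. Let $j_1<\dots<j_M$ be one group, and let $\bar d$ be the mean of the vectors $d_{j_l}$. By Lemma 2.4(i) and (ii),

$$\|\bar d\|^2\le\frac2M+\frac{q+2}m=\frac1{32K}.$$

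Together with (3.10), this gives $\langle\xi^{k_{j_1}},\bar d\rangle\le\rho/4$. Hence $\langle\xi^{k_{j_1}},d_{j_l}\rangle\le\rho/4$ for some $l$. Comparing with (3.11), we find

$$\|x^{k_{j_l}}-x^{k_{j_1}}\|\ge\|\xi^{k_{j_l}}-\xi^{k_{j_1}}\|\ge\frac\rho{4\sqrt2}>\frac\rho8.$$

Each group thus supplies a fluctuation, and different groups occupy disjoint time intervals. This proves (b). $\square$

**Theorem 3.2.** *There are absolute constants $c_2,c_3>0$ such that the following holds for $0<\varepsilon\le R$ and $0<\delta\le c_2R$.*

(i) *Suppose that a deterministic method solves every test instance with $d(x^0,\Omega)\le R$, always with $\Delta\le\varepsilon$. Then on one of these instances*

$$N(\delta)\ge\exp\Big(\frac{c_2R^2}{\varepsilon\delta}\Big).$$

(ii) *Algorithm 1 with $L=4000R^2/\varepsilon$ solves every instance satisfying Assumption 3.1 and $d(x^0,\Omega)\le R$, with $\Delta\le\varepsilon$ and*

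$$N(\delta)\le\exp\Big(\frac{c_3R^2}{\varepsilon\delta}\Big).$$

*Proof.* Part (ii) follows from Theorem 3.1, since $1\le R/\delta\le R^2/(\varepsilon\delta)$ when $c_2\le1$.

For (i), apply Proposition 3.1 to $J$ identical blocks, where

$$\rho=8\delta,\qquad K=96,\qquad q=\Big\lfloor\frac{R^2}{c_1K^2\varepsilon\rho}\Big\rfloor,\qquad J=\Big\lfloor\frac{R^2}{4\rho^2}\Big\rfloor.$$

Then $r\le R$. If $c_2$ is small enough, we also have $q\ge1$ and $J\ge R^2/(8\rho^2)$.

All iterates are within $R+\varepsilon\le2R$ of $P_\Omega0$, so any two of them are at most $4R$ apart. By (a), every $u\in\Omega_b$ satisfies

$$\|x^k-u\|\le5R+R^2/\varepsilon\le6R^2/\varepsilon\qquad\text{for all }k.$$

Therefore

$$\sum_bG_b\le\frac{12R^2}\varepsilon\,\Delta\le12R^2\le JK\rho^2.$$

Some block has $G_b\le K\rho^2$, and (b) gives $N(\delta)\ge\lfloor2^q/96^2\rfloor$. Since $R^2/(\varepsilon\delta)\ge1/c_2$, this implies (i) for sufficiently small $c_2$. $\square$

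This proof uses solutions at distance up to order $R^2/\varepsilon$, and a bound on $\Delta$ common to all instances. The next theorem shows that the threshold $1/\delta$ depends on neither feature.

**Theorem 3.3.** *Let $\mathcal H_1=\mathcal H_2$ be infinite-dimensional and let $g:(0,1)\to(0,\infty)$. The following are equivalent.*

(i) *$\liminf_{\delta\downarrow0}\delta g(\delta)>0$.*

(ii) *Some deterministic method solves every instance satisfying Assumption 3.1, with $\Delta<\infty$ and $\log(1+N(\delta))=O(g(\delta))$ as $\delta\downarrow0$.*

(iii) *Some deterministic method solves every test instance, with a boundedly quasi-Fejér sequence and $\log(1+N(\delta))=O(g(\delta))$ as $\delta\downarrow0$.*

*In* (ii) *and* (iii)*, the error sums and the implied constants may depend on the instance.*

*Proof.* Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails. Consider any method that solves every test instance with a boundedly quasi-Fejér sequence. For each $i\ge1$, we can choose $t_i\in(0,1)$ such that the numbers

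$$\rho_i=8t_i,\qquad K_i=4^i,\qquad q_i=\lceil2ig(t_i)\rceil+2i+7$$

satisfy $\rho_i^2\le2^{-i}$ and $K_i^2q_i\rho_i\le1$. Apply Proposition 3.1 to the list in which the $i$th triple is repeated $J_i=\lfloor2^{-i}/\rho_i^2\rfloor$ times. Then $2^{-i-1}\le J_i\rho_i^2\le2^{-i}$, so $r\le2$.

On the resulting instance the iterates are bounded. By (a), $\bigcup_b\Omega_b$ is bounded too, so (2.2) gives $\sum_bG_b<\infty$. If all $J_i$ blocks of the $i$th kind had $G_b>K_i\rho_i^2$, their sum would exceed $2^{i-1}$. This is impossible for large $i$. For all large $i$, (b) therefore gives

$$N(t_i)\ge\Big\lfloor\frac{2^{q_i}}{96\cdot4^i}\Big\rfloor\ge2^{\lceil2ig(t_i)\rceil}\ge e^{ig(t_i)}.$$

Since $t_i\to0$, statement (iii) fails. $\square$

## 4 EXAMPLES

The two examples below are analytic. They show that the exponential growth disappears if either summability or uniformity of the errors is dropped. In both, Assumption 3.1 holds and $d(x^0,\Omega)\le R$.

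**Example 4.1 (errors that need not be summable).** Take the algorithm of [2] with constant $\beta$, the constant contraction $T\equiv x^0$, and $\alpha_k=(k+2)^{-1/2}$. Up to a shift of index, these weights are the main choice in the experiments of [2]. After translating $x^0$ to $0$, the iteration reads $x^{k+1}=(1-\alpha_k)Sx^k$.

Define $z_k$ by $z_k=(1-\alpha_k)Sz_k$. As in Halpern's argument [18], monotonicity of $I-S$ gives $\langle z_k,u-z_k\rangle\ge0$ for $u\in\Omega$, and $\langle z_k,z_l-z_k\rangle\ge0$ for $l>k$. Hence $\|z_k\|\le R$, $\|Sz_k\|\le2R$ and

$$\|z_l-z_k\|^2\le\|z_l\|^2-\|z_k\|^2.$$

So $\{z_k\}$ has at most $4R^2/\delta^2$ fluctuations of size $\delta/2$.

Subtracting the equations for $z_k$ and $z_{k+1}$, and using $\alpha_k-\alpha_{k+1}\le\alpha_k^3/2$, we get $\|z_{k+1}-z_k\|\le R\alpha_k^2$. Thus

$$\|x^{k+1}-z_{k+1}\|\le(1-\alpha_k)\|x^k-z_k\|+R\alpha_k^2,$$

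and induction gives $\|x^k-z_k\|\le2R\alpha_k$. This bound exceeds $\delta/4$ for at most $64R^2/\delta^2$ initial indices. Consequently

$$N(\delta)\le68R^2/\delta^2.$$

By Theorem 3.3, this algorithm fails to be boundedly quasi-Fejér on some test instance. So does every deterministic method that solves all test instances with a number of fluctuations polynomial in $1/\delta$.

**Example 4.2 (errors that depend on the solution).** Run Algorithm 1 with $\theta_i=4^{-i}$. The invariants, estimates (3.3) and (3.4), and the convergence argument remain valid. They give $N(\delta)\le512R^2L^2/\delta^4$ for $\delta\le L$.

Fix $u\in\Omega$ and put $s(x)=\|x-u\|^2$. Define $\Pi_j$ and $\Psi_k$ as before, with $2\theta_j$ in place of $\theta_j$, so that $\Pi_\infty\ge1/3$. At a step of level $i$, the comparison used for (3.3) gives

$$\Psi_k-\Psi_{k+1}\ge\Pi_i\theta_i\big(s(y_i^k)-s(w^k)\big)\ge\tfrac13\big(s(x^{k+1})-s(x^k)\big)_+.$$

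Thus (2.2) holds for every singleton. Bounded sets therefore cannot be replaced by singletons in Theorem 3.3(iii).

## 5 CONCLUSION

The strong convergence theorem of [2] can be combined with an arbitrarily small total Fejér error by changing only the viscosity step. For deterministic methods in infinite dimension, this raises the optimal worst-case number of fluctuations from $O(R^2/\delta^2)$ to $\exp(\Theta(R^2/(\varepsilon\delta)))$, when $\varepsilon\le R$ and $\delta/R$ is small. The obstruction already occurs for the intersection of a hyperplane and one convex set. We have not determined the best constant in the exponent, the trade-off for $\varepsilon>R$, or the effect of randomization.

## REFERENCES

[1] Y. Censor, A. Gibali and S. Reich, Algorithms for the split variational inequality problem, Numer. Algorithms, 59 (2012), 301–323.

[2] Truong Dang Thang and Vu Thi Thu Loan, A new projection algorithm for solving the split variational inequality problem in Hilbert spaces, Tạp chí Khoa học Đại học Tân Trào, 9, no. 3 (2023).

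[3] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl., 241 (2000), 46–55.

[4] P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 115–152.

[5] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci., 11 (2015), arXiv:1506.05127.

[6] J. Avigad and J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, Ergodic Theory Dynam. Systems, 35 (2015), 1009–1027.

[7] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal., 57 (2004), 35–61.

[8] H. H. Bauschke and Tran Thanh Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829 (2026).

[9] M. N. Bùi, H. Luo and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147 (2026).

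[10] FISTA converges only weakly, arXiv:2612.10287 (2026).

[11] H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res., 26 (2001), 248–264.

[12] U. Kohlenbach, L. Leuştean and A. Nicolae, Quantitative results on Fejér monotone sequences, Commun. Contemp. Math., 20 (2018), arXiv:1412.5563.

[13] M. Neri, N. Pischke and T. Powell, Generalized fluctuation bounds for stochastic algorithms in the presence of compactness, arXiv:2602.22741 (2026).

[14] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[15] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Math., 34 (1970), 43–68.

[16] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

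[17] T. H. Gronwall, Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$, Math. Ann., 72 (1912), 228–243.

[18] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., 73 (1967), 957–961.
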